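# Context-Specific Differential Diagnosis Can Require Factorially Many Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagnosis system can adapt to its patients by keeping a library of testing policies and choosing one for each context. We determine how large the library must be. Consider $N$ binary tests, a binary diagnosis, and a patient distribution that depends affinely on a context of dimension $W\le 2^{N/\ln N}$. In the worst case, $(N!)^{(1+o(1))W}$ policies are necessary and sufficient to be optimal in every context. This is superpolynomial in the number of states, even for mixtures of two source problems. The lower bound uses equally priced tests and 0–1 diagnosis loss. On the same example, a library of $K$ policies has average excess cost at least $2^{-6N}K^{-2/W}$, for large $N$ and all $K$ up to $(N!)^{(1-o(1))W}$. We also construct a single distribution with $(N!)^{1-o(1)}$ optimal trade-offs between test cost and accuracy.

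## Introduction

The best sequence of medical tests depends on who is being tested. Xu, Sow, Turaga and van der Schaar (Xu et al.) address this with a finite library of policies. Their system learns which of $K$ source policies is best in each context, groups contexts accordingly, and builds one target policy per group. For uniform contexts and $\alpha$-Hölder costs, they bound the regret over $T$ cases by $\tilde O(KT^{(2\alpha+W)/(3\alpha+W)})$, measured against the best source policy in each context.

For $\alpha\le1$, known bandit algorithms improve the exponent of $T$ (Perchet and Rigollet 2013). This leaves the benchmark. How many policies are needed before the best policy in a library can stand in for the optimal policy?

We answer this question for binary tests and diagnoses under a very regular form of context dependence: the patient distribution is affine in the context. For $W=1$, every target problem is then a mixture of two fixed source problems. Our results hold for large $N$ and $W\le2^{N/\ln N}$.

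i) The worst-case size of an exactly optimal library is $(N!)^{(1+o(1))W}$, although there are only $3^N$ states (Theorem 1).

ii) On our example, every library of $K\le (N!)^{(1-o(1))W}$ policies loses at least $2^{-6N}WK^{-2/W}$ per patient under uniform contexts. A learner that fixes its library before seeing each context therefore has linear regret against the optimal policy (Theorem 2). For bounded costs, a loss of $O(WK^{-2/W})$ is always achievable.

iii) With no context at all, varying the weight on diagnostic errors can produce $(N!)^{1-o(1)}$ different optimal policies, and the exponent is tight (Theorem 3).

The lower bounds face two obstacles. A state forgets the order in which tests were performed, so it cannot record factorially many histories. Also, probabilities and costs cannot be assigned to states freely, since they must all come from one joint distribution.

## Related Work

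One strand of research studies the regret of learning which observations to buy (Atan and van der Schaar 2016)(Chen and Al Kontar 2025). Our bounds apply even when all distributions are known. In multi-objective planning, an exactly optimal library is called a convex coverage set (Roijers et al. 2013).

The closest strand is parametric optimization. As one parameter varies, an $n$-vertex graph can have $n^{\Omega(\log n)}$ different shortest paths (Carstensen 1983)(Mulmuley and Shah 2001), even if it is planar (Gajjar and Radhakrishnan 2019). The matching upper bound is due to Gusfield (1980). Unrestricted monotone circuits can have exponentially many parametric optima (Hrubeš and Yehudayoff 2021). These constructions choose their own graph or circuit, whereas diagnosis prescribes one. Path constructions do not suffice here. If every positive result ends the work-up with a fixed diagnosis, a policy is a monotone path in the $N$-cube. Gusfield's halving argument then gives the recurrence $p(n)\le2^{n+1}p(\lceil n/2\rceil)$ for endpoints at distance $n$, and hence only $2^{O(N)}$ optima. Similarly, a penalty per leaf (Breiman et al. 1984) yields at most $2^N$ trade-offs, one per tree size. We know of no earlier bound beyond $2^{O(N)}$ for diagnostic policies.

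We borrow several tools. Passing a slope through a recursion is an idea of Carstensen and of Mulmuley and Shah. The sawtooth expansion of a parabola is used by Yarotsky (2017). We treat the set of performed tests as a write-once memory in the sense of Rivest and Shamir (1982). Our upper bound combines Gusfield's strategy with a variant of an inequality of Weibel (2012), and the Proposition is the classical argument of Dudley (1974) and Bronshtein and Ivanov (1975). The main contribution is the lower-bound construction.

| Setting | Parameters | Worst-case number of optima |
|---|---|---|
| Shortest paths, $n$ vertices | 1 | $n^{\Theta(\log n)}$ |
| Stop at the first positive test | 1 | $2^{O(N)}$ |
| Trees with a penalty per leaf | 1 | at most $2^N$ |
| Diagnostic policies (this paper) | $W\le 2^{N/\ln N}$ | $(N!)^{(1+o(1))W}$ |

Table 1: Parametric complexity of related problems.

## Diagnosis Model

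A patient has test results $X\in\{0,1\}^N$ and a condition $Y\in\{0,1\}$. A state $s\in\{0,1,?\}^N$ records the results known so far. We identify it with the set of result vectors consistent with it. The initial state $s^{\rm init}$ has no known results.

A policy $\pi$ is a decision tree. At each state it reaches, it orders a new test or makes a diagnosis $d\in\{0,1\}$. Every test has price $c$. Let $\mathrm{tc}(\pi)$ be $c$ times the expected number of tests, and let $\mathrm{err}(\pi)=P(d\ne Y)$. The cost of $\pi$ is
$$V(\pi)=\mathrm{tc}(\pi)+\beta\,\mathrm{err}(\pi),\qquad \beta\in[0,1].$$
This is a special case of the model of Xu et al. We take $\beta=1$ unless stated otherwise.

**Assumption.** *(Affine family) The law $P_\theta$ of $(X,Y)$ is an affine function of the context $\theta\in\Theta=[0,1]^W$.*

Each cost $V_\theta(\pi)$ is then affine in $\theta$, so the smoothness assumption of Xu et al. holds with $\alpha=1$.

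### Policy libraries

Let $V^*_\theta=\min_\pi V_\theta(\pi)$. The *gap* of a library $\Pi$ is
$$\mathrm{gap}_\theta(\Pi)=\min_{\pi\in\Pi}V_\theta(\pi)-V^*_\theta .$$
The library is *complete* if its gap is zero throughout $\Theta$.

Let $F$ be a minimum of finitely many affine functions. A *piece* of $F$ is an affine function that agrees with $F$ on a nonempty open subset of $\Theta$. Its *cell* is the interior of the set where they agree. Cells are convex and disjoint, and their union is dense in $\Theta$. We write $|F|$ for the number of pieces.

A complete library needs a policy for each piece of $V^*$, because finitely many hyperplanes cannot cover an open set. By continuity, one policy per piece suffices. So the smallest complete library has size $|V^*|$. Let $K^*(N,W)$ be the maximum of $|V^*|$ over all affine families and prices.

## A Hard Family of Diagnosis Problems

### Construction overview

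We first find a distribution under which many policies tie exactly. Perturbing it lets us attach arbitrary small charges to states. We then give a recursion in which each round multiplies the number of pieces by $r$ while remembering only one number. Finally, we store that number in the set of performed tests, so that almost every test contributes a factor $N^{1-o(1)}$.

### Realizing arbitrary charges

Partition the tests into *items*, each a single test or a pair. A single is *abnormal* if its result is 1. A pair is abnormal if its two results are equal. Otherwise the item is *normal*. A state is *clear* if each item is either untouched, or fully tested and normal.

A policy is *regular* if, at each clear state it reaches, it does one of two things:

- it stops and diagnoses 0; or
- it tests an untouched item in full, and diagnoses 1 at once if the item is abnormal.

For a regular $\pi$ and functions $g,h$ on clear states, define
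$$g[\pi]=\sum_{s:\ \pi\text{ continues}}n_\pi(s)\,g(s),\qquad h[\pi]=\sum_{s:\ \pi\text{ stops}}h(s).$$
The sums run over the clear states in the tree of $\pi$, and $n_\pi(s)\in\{1,2\}$ is the size of the item chosen at $s$. Throughout the construction,
$$c=\frac1{16N},\qquad \Delta=\frac{c^2\,16^{-N}}{32}.$$

**Lemma 1.** *For all $g,h$ with $|g|,|h|\le\Delta$ and $g(s^{\rm init})=0$, there is a law $P^{g,h}$ with the following properties. Here $\mathrm{tc}_0$ and $\mathrm{err}_0$ refer to $P^{0,0}$.*

*(a) $P^{g,h}$ is affine in $(g,h)$, and its $X$-marginal does not depend on $h$.*

*(b) For regular $\pi$,*
$$\mathrm{tc}(\pi)=\mathrm{tc}_0(\pi)+g[\pi],\qquad \mathrm{err}(\pi)=\mathrm{err}_0(\pi)+h[\pi]-h(s^{\rm init})/2 .$$

*(c) For regular $\pi$, $\mathrm{tc}_0(\pi)+\mathrm{err}_0(\pi)$ is a constant $V_0$. Moreover, $\mathrm{err}_0(\pi)$ is a constant plus $H[\pi]$, where $H(s)$ depends only on the numbers of singles and pairs tested in $s$.*

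*(d) For $\beta\in[1-\Delta,1]$, every optimal policy is regular.*

*Proof.* **The base law.** Under the law $D_p$, items are independent. A single is abnormal with probability $p$. A pair takes each of 00 and 11 with probability $p$, and each of 01 and 10 with probability $\frac12-p$. Let $Z$ indicate that some item is abnormal.

To generate $P=P^{0,0}$, draw $p$ uniformly from $\{\frac14,\frac1{8N}\}$ and draw $X\sim D_p$. Set $Y=1$ with probability $\frac12(1+c/p)$ if $Z=1$, and with probability $\frac14$ if $Z=0$. Since $D_{1/4}(x)\ge4^{-N}$, every atom of $P$ has mass at least $4^{-N}/8$.

For an event $E$ determined by $X$, put $H(E)=P(E,Y=1)-P(E,Y=0)$. Then
$$\mathrm{err}_0(\pi)=P(Y=1)-H(d=1)=P(Y=0)+H(d=0).\tag{1}$$
With the symmetry among items of equal size, this gives the second part of (c).

Suppose that a state $s$ shows no abnormal item and touches $i$ pairs. Choose one tested member of each of these pairs. Their results are uniform and independent of which items are abnormal. Hence
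$$D_p(s,Z=0)=2^{-i}D_p(Z=0),\qquad D_p(s,Z=1)\le2^{-i}D_p(Z=1).$$
For $p=\frac1{8N}$ we have $c/p=\frac12$ and $D_p(Z=1)\le\frac18$. For $p=\frac14$ we have $c/p\le\frac14$. Therefore
$$H(s)\le\tfrac12\,2^{-i}\left(\tfrac1{16}-\tfrac7{16}+\tfrac14\right)=-2^{-i}/16.\tag{2}$$

**The ties.** Run any policy. When it stops, let $A$ count the fully tested abnormal items and let $U$ count the half-tested pairs. Given $p$ and the past, testing a single reveals an abnormal item with probability $p$, and completing a pair does so with probability $2p$. So the expected number of tests is $\mathbb E[A/p+U]$. By (1),
$$\mathrm{tc}_0+\mathrm{err}_0-P(Y=1)=c\,\mathbb EU+\mathbb E\Big[\tfrac cp\big(A-\mathbf 1\{d=1,A\ge1\}\big)\Big]-H(d=1,A=0).$$
By (2), every leaf contributes a nonnegative amount to the right side. Call a leaf *bad* if $U\ge1$, or $A\ge2$, or $(A,d)\in\{(1,0),(0,1)\}$. Other leaves contribute zero. A bad leaf contributes at least $\gamma=c\,4^{-N}/2$, either by (2) or through the component $p=\frac14$.

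A regular policy has no bad leaf, which proves (c). Conversely, suppose that a policy has no bad leaf. It never tests one item while another is half tested or known to be abnormal. Otherwise, results making all unfinished items abnormal would lead to a leaf with $U\ge1$ or $A\ge2$. So it finishes each pair at once, stops at the first abnormal item, and diagnoses $d=A$. It is thus regular. Every irregular policy therefore costs at least $V_0+\gamma$ under $P$.

**The perturbation.** For one item, map a function $f$ on its clear states to a signed measure $Lf$ on its results. For a single, set $Lf(0)=f(0)$ and $Lf(1)=f(?)-f(0)$. For a pair, set $Lf(01)=f(01)$, $Lf(10)=f(10)$, and
$$Lf(00)=Lf(11)=\tfrac12\big(f(??)-f(01)-f(10)\big).$$
The measure $Lf$ gives mass $f(s)$ to each clear state $s$, and $L$ at most doubles the supremum norm.

Applying the tensor product of these maps gives signed measures $\nu,\mu$ on $\{0,1\}^N$ with $\nu(s)=g(s)/c$ and $\mu(s)=h(s)$ for all clear $s$. Their atoms are at most $2^N\Delta/c$ in absolute value. Define
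$$P^{g,h}(x,y)=P(x,y)+\tfrac12\big(\nu(x)+(2y-1)\mu(x)\big).$$
The total mass is unchanged because $g(s^{\rm init})=0$. Each atom changes by at most $c\,8^{-N}/32$, so this is a probability law. The $X$-marginal changes by $\nu$, and $H$ changes by $\mu$. This gives (a), and (b) follows from the second form of (1).

The cost of a patient lies in $[0,2]$. So the perturbation changes the cost of any policy by at most $2\cdot2^{N+1}\cdot c\,8^{-N}/32=\gamma/4$. Lowering $\beta$ from 1 by at most $\Delta$ lowers a cost by at most $\Delta\le\gamma/4$. Irregular policies thus cost at least $V_0+\gamma/2$, and regular policies at most $V_0+\gamma/4$. This proves (d). □

### A recursion with many pieces

Fix an integer $r\ge2$ and put $\eta_j=r^{-j}$. For a *digit* $a\in\{0,\dots,r-1\}$ and a real $\sigma$, define
$$\tau_j(a)=\eta_{j-1}-(2a+1)\eta_j,\qquad \kappa_j(a,\sigma)=a(a+1)\eta_j^2-(-1)^a\,2\lceil a/2\rceil\,\sigma\eta_j .$$
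Then $|\tau_j(a)|\le\eta_{j-1}$, and $|\kappa_j(a,\sigma)|\le1$ whenever $|\sigma|\le\eta_j$. Define functions of $\xi\in[0,1]$ by $G_0(\sigma)=\sigma\xi$ and
$$G_j(\sigma)=\min_a\Big[\kappa_j(a,\sigma)+G_{j-1}\big(\tau_j(a)\big)+G_{j-1}\big((-1)^a\sigma\big)\Big].\tag{3}$$
Let $I_j$ be the piecewise linear interpolant of $\xi(1-\xi)$ at the multiples of $\eta_j$. Put
$$\Phi_j=I_j+\sum_{i=1}^{j-1}2^{j-1-i}I_i .$$
Each $I_i$ is concave, so $\Phi_j$ has exactly $r^j$ pieces.

**Lemma 2.** *Let $z_j(\xi)=\mathrm{dist}(\xi,2\eta_j\mathbb Z)$. If $|\sigma|\le\eta_j$, then $G_j(\sigma)=\Phi_j+\sigma z_j$.*

*Proof.* The case $j=0$ holds because $\Phi_0=0$ and $z_0(\xi)=\xi$.

For $j\ge1$, let $\psi$ interpolate $t(\eta_{j-1}-t)$ on $[0,\eta_{j-1}]$ at the multiples of $\eta_j$. On $[a\eta_j,(a+1)\eta_j]$, direct computation gives
$$\psi(t)+\sigma z_j(t)=\kappa_j(a,\sigma)+\big(\tau_j(a)+(-1)^a\sigma\big)t .$$
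From one interval to the next, the slope drops by $2\eta_j+2(-1)^a\sigma\ge0$. So $\psi+\sigma z_j$ is concave and equals the minimum of these $r$ affine functions. By the induction hypothesis,
$$G_j(\sigma)=2\Phi_{j-1}+\psi\circ z_{j-1}+\sigma\,z_j\circ z_{j-1}.$$
Since $z_j$ is even and has period $2\eta_{j-1}$, we have $z_j\circ z_{j-1}=z_j$. Also, $\xi(1-\xi)-I_{j-1}(\xi)=t(\eta_{j-1}-t)$ for $t=z_{j-1}(\xi)$. Interpolating this identity gives $\psi\circ z_{j-1}=I_j-I_{j-1}$. Finally, $2\Phi_{j-1}+I_j-I_{j-1}=\Phi_j$. □

### Storing digits in the state

**Lemma 3.** *Let $n\ge3$, $1\le v\le n$ and $u=\lceil4v\ln n\rceil$. There is a map $\chi$ from the subsets of an $n$-element set to $\{0,\dots,v-1\}$ with the following property. Whenever $|S|\le n-u$, the values $\chi(S\cup\{q\})$, $q\notin S$, include all of $0,\dots,v-1$.*

*Proof.* Choose the values of $\chi$ independently and uniformly. For a given $S$, a given value is missed with probability at most $e^{-u/v}\le n^{-4}$. This event shares variables only with events whose set is $S$ or differs from $S$ by one exchange. Including itself, there are at most $(1+n^2/4)v\le n^3$ of them.

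The Lovász Local Lemma (Alon and Spencer 2016) states that events of probability at most $p$, each mutually independent of all but $D$ others, can all be avoided if $ep(D+1)\le1$. It applies because $e/n\le1$. □

For large $N$, set
$$k=\lceil\ln N\rceil,\qquad b=\Big\lceil\frac N{\ln N}\Big\rceil,\qquad n=\Big\lfloor\frac{N-2b}{k(k+5)}\Big\rfloor,\qquad v=\Big\lfloor\frac n{k^2}\Big\rfloor .$$
Take $u$ and $\chi$ from Lemma 3, and set
$$m=k(n-u),\qquad r=2v^k,\qquad M=r^m .$$
We have $v=\Theta(N/\ln^4N)$ and $u\le4n/k+1$, so $km=N-O(N/\ln N)$. Hence, for an absolute constant $C$,
$$M\ge v^{km}\ge\Big(\frac N{C\ln^4N}\Big)^N=(N!)^{1-o(1)}.\tag{4}$$

Divide the tests into the following groups:

- $b$ *selector* pairs;
- for each of $m$ rounds, one *split* pair and one group of two *sign* singles;
- $k(k+1)$ *pools* of $n$ singles, arranged as $k+1$ *registers* of $k$ pools each.

This uses $2b+4m+k(k+1)n\le N$ tests. Any remaining tests are singles and form one more group.

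**Algorithm 1: The testing schedule**

If an item is ever abnormal, stop and diagnose 1. Otherwise proceed as follows.

1. Test the selector pairs in order. Their results encode an index $w\in\{1,\dots,2^b\}$. Set $\sigma=0$. No register is *held*.
2. For $j=m,m-1,\dots,1$:
   - **Write.** Among the registers not held, take the one written least often, breaking ties by index. From each of its pools in turn, choose and perform one new test. Then choose and perform one of the two sign tests of round $j$.
   - **Read.** Apply $\chi$ to the set of performed tests in each of these $k$ pools. Read the values as a number $a'$ in base $v$. The choice of sign test gives a bit $a''$. The digit of the round is $a=2a'+a''$.
   - **Split.** Test the split pair of round $j$. On 01, set $\sigma\leftarrow\tau_j(a)$ and hold the register just written, releasing any other. On 10, set $\sigma\leftarrow(-1)^a\sigma$.
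3. Stop and diagnose 0.

A policy is *scheduled* if it follows Algorithm 1, with any choices in the Write steps. A clear state is scheduled if some scheduled policy reaches it. It is *final* if it is reached at step 3. At the start of round $j$ we have $|\sigma|\le\eta_j$, and at a final state $|\sigma|\le1$.

**Lemma 4.**

*(a) In every round, each digit in $\{0,\dots,r-1\}$ can be written.*

*(b) A scheduled state at which a split pair is due determines $j$, $a$ and $\sigma$. A final state determines $w$ and $\sigma$.*

*(c) If testing one item leads from a non-final scheduled state to another scheduled state, then Algorithm 1 permits that item.*

*Proof.* (a) Before any round, fewer than $m=k(n-u)$ writes have occurred, and at least $k$ registers are not held. So the chosen register has been written fewer than $n-u$ times, and Lemma 3 applies to each of its pools.

(b) The number of tested items determines the position in the schedule, and the selector results determine $w$. The split results determine which register was written in each round and which is now held. The current digit can therefore be read from the state.

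If no register is held, then $\sigma=0$. Otherwise, the held register has been untouched since the round $i$ in which it was last written. Together with the sign test of round $i$, it gives that round's digit $a_i$. Then $\sigma=\pm\tau_i(a_i)$, and the sign tests of the rounds completed since then determine the sign.

(c) In a scheduled state, the position and the earlier split results determine how many items of each group have been tested. The two states share these split results, so their counts differ only in the group that is due. Any untested item of that group is permitted. □

We now enforce the schedule with *penalties*:

- $g(s)=\Delta$ at every clear state that is unscheduled or final;
- $h(s)=\Delta$ at every clear state that is not final.

A scheduled policy pays no penalty. Every other regular policy pays at least one. Indeed, its first deviation is to stop early, to continue from a final state, or to choose a forbidden item. In the last case, Lemma 4(c) shows that a normal result leads to an unscheduled state, where both stopping and continuing are penalized.

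## Theoretical Limits on Performance

### Library size bound

The upper bound needs one more lemma. Its proof uses a standard consequence of Helly's theorem (Matoušek 2002, Section 8.1).

**Lemma 5.** *If each of $F_1,\dots,F_{2W}$ is a minimum of finitely many affine functions on $\Theta$, then*
$$\Big|\sum_{i=1}^{2W}F_i\Big|\le\sum_{|J|=W}\Big|\sum_{i\in J}F_i\Big| .$$

*Proof.* Each $F_i$ lies below all of its pieces. So the cells of a sum are exactly the nonempty intersections of cells of its summands. Choose one point in each cell of the full sum. For a cell $C$ of $F_i$, let $C^-\subset C$ be the convex hull of the chosen points in $C$.

Consider a cell $\bigcap_iC_i$ of the full sum. Let $y$ be the lexicographically least point of the nonempty compact set $\bigcap_iC_i^-$. The points of $\mathbb R^W$ lexicographically below $y$ form a convex set $\Lambda$ that misses this intersection. By Helly's theorem, some $W+1$ of the sets $\Lambda,C_1^-,\dots,C_{2W}^-$ have empty intersection, and $\Lambda$ must be among them. Thus $y$ is also the least point of $\bigcap_{i\in J}C_i^-$ for some $J$ of size $W$.

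The pair $(J,\bigcap_{i\in J}C_i)$ determines $y$, and hence the original cell, which is the one containing $y$. This injection proves the bound. □

**Theorem 1.** *For all sufficiently large $N$ and all $1\le W\le2^{N/\ln N}$,*
$$\Big(\frac N{C\ln^4N}\Big)^{WN}\le M^W\le K^*(N,W)\le\big(4^N(N+2)!\big)^W .$$
*In particular, $K^*(N,W)=(N!)^{(1+o(1))W}$. The lower bound holds with $c=1/(16N)$ and with the same distribution of test results in every context.*

*Proof.* **Lower bound.** Let $\epsilon=2^{-N-4}\Delta=2^{-5N-17}/N^2$, and put $\theta_w=0$ for $W<w\le2^b$. Keep the penalties, and define the remaining charges by

- $g(s)=\epsilon\,\kappa_j(a,\sigma)/2$ at scheduled states where a split pair is due;
- $g(s)=0$ at all other non-final scheduled states;
- $h(s)=\epsilon\,\sigma\theta_w$ at final states.

These are well defined by Lemma 4(b). By Lemma 1(a), $P_\theta=P^{g,h}$ is an affine family with a fixed $X$-marginal. By Lemma 1(b)–(d),
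$$V^*_\theta=V_0-\Delta/2+\min_{\pi\text{ regular}}\big(g[\pi]+h[\pi]\big).$$

A policy has fewer than $2^{N+1}$ nodes, and each non-penalty term is at most $\epsilon$ in absolute value. These terms total at most $\Delta/8$ in absolute value. A penalty costs at least $\Delta$, so every optimal policy is scheduled.

From the start of round $j$, the least remaining charge over scheduled continuations is $\epsilon G_j(\sigma)$, evaluated at $\xi=\theta_w$. For $j=0$, this is the charge at a final state. For $j\ge1$, any digit $a$ can be written, and the split pair contributes $2g(s)=\epsilon\kappa_j(a,\sigma)$. Its two normal results lead to subtrees that can be chosen independently, with values $\tau_j(a)$ and $(-1)^a\sigma$. This is recursion (3).

By Lemma 2 and $\Phi_m(0)=0$,
$$V^*_\theta=V_0-\Delta/2+\epsilon\sum_{w=1}^W\Phi_m(\theta_w).\tag{5}$$
This function has $M^W$ pieces, and (4) completes the lower bound.

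**Upper bound.** Let $\mathcal F_0$ consist of the minima of two affine functions. Let $\mathcal F_i$ consist of the minima of $i+2$ functions, each a sum of two members of $\mathcal F_{i-1}$. Each class contains the affine functions and is closed under adding them.

Let $F_s(\theta)$ be the optimal remaining cost at $s$, weighted by $P_\theta(s)$. Then
$$F_s=\min\Big\{\beta P_\theta(s,Y=0),\ \beta P_\theta(s,Y=1),\ \min_q\big[cP_\theta(s)+F_{s,X_q=0}+F_{s,X_q=1}\big]\Big\},$$
where $q$ ranges over the unknown results. So $F_s\in\mathcal F_i$ if $s$ has $i$ unknown results, and $V^*\in\mathcal F_N$.

Let $B_i$ be the largest number of pieces in a sum of $W$ members of $\mathcal F_i$. Then $B_0\le2^W$. For $i\ge1$, such a sum is a minimum of $(i+2)^W$ functions, each a sum of $2W$ members of $\mathcal F_{i-1}$. Every piece of a minimum is a piece of one of its terms. Lemma 5 gives
$$B_i\le(i+2)^W\binom{2W}WB_{i-1}\le\big(4(i+2)\big)^WB_{i-1}.$$
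Since $0\in\mathcal F_N$, we obtain $|V^*|\le B_N\le(4^N(N+2)!)^W$. □

### Regret against the optimal policy

The pieces in (5) are evenly spaced, so the example also limits approximate libraries.

**Theorem 2.** *Let $N$ be sufficiently large and $W\le2^{N/\ln N}$. For the family constructed in Theorem 1, every library $\Pi$ of at most $K\le(M/6)^W$ policies satisfies*
$$\int_\Theta\mathrm{gap}_\theta(\Pi)\,d\theta\ge2^{-6N}\,WK^{-2/W}.$$

*Proof.* Write $I_m(\xi)=\xi(1-\xi)-e(\xi)$, where $0\le e\le1/(4M^2)$. Since $\Phi_m-I_m$ is concave, (5) gives, for any policy $\pi$,
$$0\le\frac{V_\theta(\pi)-V^*_\theta}\epsilon=f_\pi(\theta)+\sum_we(\theta_w),$$
where $f_\pi(\theta)-\|\theta\|_2^2$ is convex. Let $y_\pi$ minimize $f_\pi$ on $\Theta$. The display implies $f_\pi(y_\pi)\ge-W/(4M^2)$. By strong convexity,
$$V_\theta(\pi)-V^*_\theta\ge\epsilon\Big(\|\theta-y_\pi\|_2^2-\frac W{4M^2}\Big).$$

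Put $\rho^2=WK^{-2/W}/72$. The bound on $K$ gives $W/(4M^2)\le\rho^2/2$. A ball of radius $\rho$ has volume at most $(18\rho^2/W)^{W/2}\le1/(2K)$. So at least half of $\Theta$ lies outside the balls of radius $\rho$ around the points $y_\pi$, $\pi\in\Pi$. There the gap is at least $\epsilon\rho^2/2$.

The integral is therefore at least $\epsilon WK^{-2/W}/288$, and $\epsilon/288\ge2^{-6N}$ for large $N$. □

**Corollary.** *In the setting of Theorem 2, let contexts be independent and uniform. Suppose that a learner fixes at most $K\le(M/6)^W$ policies before seeing each context, and then applies one of them. Its expected regret against the optimal policy over $T$ cases is at least $2^{-6N}WK^{-2/W}T$.*

*Proof.* Condition on the library held before each case and apply Theorem 2. □

The learner may know the whole family and may rebuild its library after every case. With $2K$ in place of $K$, the Corollary covers the $K$ source and $K$ target policies of Xu et al., under any grouping of contexts. The next statement shows that the exponent $2/W$ is the right one.

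**Proposition.** *For every affine family with $c\le1/N$ and every $K\ge1$, some library of at most $K$ policies has gap at most $18WK^{-2/W}$ in every context.*

*Proof.* Choose an optimal policy $\pi_\theta$ for each $\theta$, and let $\lambda_\theta$ be the gradient of its affine cost. Costs lie in $[0,2]$, so $\omega(\theta)=\theta-\lambda_\theta/2$ lies in $[-1,2]^W$. Divide this box into $\lfloor K^{1/W}\rfloor^W$ equal cubes. For each cube that meets the range of $\omega$, keep one policy $\pi_{\theta'}$ with $\omega(\theta')$ in that cube.

Suppose that $\omega(\theta)$ lies in the same cube. Since $\pi_{\theta'}$ is optimal at $\theta'$,
$$V_\theta(\pi_{\theta'})-V^*_\theta\le\langle\lambda_{\theta'}-\lambda_\theta,\theta-\theta'\rangle\le\tfrac12\|\omega(\theta)-\omega(\theta')\|_2^2\le18WK^{-2/W}.\qquad\square$$

At the top of the range in Theorem 2, the factor $2^{-6N}$ is $K^{-o(1)/W}$, so the two bounds agree in the exponent.

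### Trade-off between cost and accuracy

**Theorem 3.** *For all sufficiently large $N$, there is a single law of $(X,Y)$ whose optimal cost, with $c=1/(16N)$, has at least $M\ge(N!)^{1-o(1)}$ pieces as a function of $\beta\in[0,1]$. No law gives more than $4^N(N+2)!$ pieces.*

*Proof.* Costs are affine in $\beta$, so the upper-bound proof of Theorem 1 applies with $W=1$.

For the lower bound, put $\delta=\Delta/8$ and $\epsilon'=\delta\epsilon/3$. Keep the penalties. Set $h(s)=-\epsilon'\sigma/\delta$ at final states. Where a split pair is due, set
$$2g(s)=\epsilon'\kappa_j(a,\sigma)+\mathbf 1\{j=1\}\,\frac{\epsilon'}\delta\big(\tau_1(a)+(-1)^a\sigma\big).$$
Set $g=0$ at the other non-final scheduled states.

Write $\beta=1-\delta\xi$ with $\xi\in[0,1]$. By Lemma 1, optimal policies under $P^{g,h}$ are regular, and a regular policy costs
$$V_0-\beta\Delta/2+\Big(g[\pi]+\beta h[\pi]-\delta\xi\,\mathrm{err}_0(\pi)\Big).$$
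Each non-penalty term of $g[\pi]+\beta h[\pi]$ is at most $3\epsilon'/\delta=\epsilon$ in absolute value. So the bracket is at most $\Delta/8$ for a scheduled policy, and at least $\beta\Delta-\Delta/4\ge\Delta/4$ for any other regular policy. Optimal policies are therefore scheduled.

Every scheduled policy has $2^{b+m}$ final states, all with the same numbers of tested singles and pairs. By Lemma 1(c), these policies share one value of $\mathrm{err}_0$.

Let $\Sigma$ be the sum of $\sigma$ over the final states of a scheduled policy. The extra charges in round 1 total $\epsilon'\Sigma/\delta$, while $\beta h[\pi]=-\beta\epsilon'\Sigma/\delta$. Together they equal $\epsilon'\xi\Sigma$, the same as a charge of $\epsilon'\sigma\xi$ at each final state. As in Theorem 1, the optimal cost is an affine function of $\xi$ plus $\epsilon'\Phi_m(\xi)$. It has $M$ pieces. □

## Conclusion

For affine contexts of dimension $W\le2^{N/\ln N}$, a policy library can match the optimal diagnostic policy in the worst case only once it holds $(N!)^{(1+o(1))W}$ policies. A learner confined to a much smaller library cannot remove the gap, however well it learns. The cost differences in our example are exponentially small in $N$, and the Proposition shows that small libraries suffice for a fixed tolerance and dimension. Our bounds on $K^*(N,W)^{1/(WN)}$ differ by a factor $O(\ln^4N)$, and we leave its exact order open.

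## References

Alon, N., and Spencer, J. H. 2016. *The Probabilistic Method*, 4th edition. Wiley.

Atan, O., and van der Schaar, M. 2016. Data-driven online decision making with costly observations. arXiv:1602.03600.

Breiman, L.; Friedman, J.; Olshen, R.; and Stone, C. 1984. *Classification and Regression Trees*. Wadsworth.

Bronshtein, E. M., and Ivanov, L. D. 1975. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16.

Carstensen, P. J. 1983. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. Ph.D. thesis, University of Michigan.

Chen, Q., and Al Kontar, R. 2025. Online learning of optimal sequential testing policies. arXiv:2509.03707.

Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.

Gajjar, K., and Radhakrishnan, J. 2019. Parametric shortest paths in planar graphs. In *FOCS*. arXiv:1811.05115.

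Gusfield, D. 1980. *Sensitivity Analysis for Combinatorial Optimization*. Ph.D. thesis, University of California, Berkeley.

Hrubeš, P., and Yehudayoff, A. 2021. Shadows of Newton polytopes. In *Computational Complexity Conference*.

Matoušek, J. 2002. *Lectures on Discrete Geometry*. Springer.

Mulmuley, K., and Shah, P. 2001. A lower bound for the shortest path problem. *Journal of Computer and System Sciences* 63.

Perchet, V., and Rigollet, P. 2013. The multi-armed bandit problem with covariates. *Annals of Statistics* 41.

Rivest, R. L., and Shamir, A. 1982. How to reuse a "write-once" memory. *Information and Control* 55.

Roijers, D. M.; Vamplew, P.; Whiteson, S.; and Dazeley, R. 2013. A survey of multi-objective sequential decision-making. *Journal of Artificial Intelligence Research* 48.

Weibel, C. 2012. Maximal f-vectors of Minkowski sums of large numbers of polytopes. *Discrete & Computational Geometry* 47.

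Xu, J.; Sow, D.; Turaga, D.; and van der Schaar, M. Online transfer learning for differential diagnosis determination.

Yarotsky, D. 2017. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
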